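\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rk}{R^{\rm kn}}
\newcommand{\Ru}{R^{\rm un}}

\begin{document}

\begin{center}
{\Large\bf On the Value of a Partial Variable Ordering for\\[4pt] Sparse Inverse Covariance Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The block Cholesky decomposition writes an inverse covariance matrix as $T'D^{-1}T$ along a partial ordering of the variables. We ask how much the best estimator gains from knowing that ordering. The data are $n$ Gaussian vectors of dimension $p$, the eigenvalues lie in $[1/\theta,\theta]$ for a large constant $\theta$, and the rows and columns of $T$ and $D^{-1}$ have at most $a$ and $b\le a$ nonzero entries. Up to logarithmic factors, hiding the ordering multiplies the minimax error in the matrix $\ell_1$ norm by $\sqrt{ab}$ when $p\ge a^3b$ and $n\gtrsim a^4b^2\log p$. The factor is the same in every matrix $\ell_w$ norm, including the spectral norm, when $p\ge a^5b$ and $n\gtrsim a^{50}\log p$. In the Frobenius norm it is at most logarithmic once $n\gtrsim a^3\log p$. For $p\le a^2b$ and every $n$, the model with a hidden ordering is as hard in each $\ell_w$ norm as a model with no sparsity at all. Thus, for $a=b=p^{1/3}$, convex programs are consistent in spectral norm with $n\gg p^{5/6}\log p$ observations if the ordering is known, while every method needs $n\gg p$ if it is not.
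\end{abstract}

\section{Introduction}

Inverse covariance matrices enter discriminant analysis, linear prediction and Gaussian graphical modeling. When the dimension is large, they can be estimated accurately only under structural assumptions. Much of the literature is divided by whether these assumptions refer to an ordering of the variables.

One family of methods takes a full ordering as given. The modified Cholesky decomposition (Pourahmadi, 1999) then turns the problem into a sequence of regressions, which can be regularized (Huang et al., 2006). The other family uses no ordering and assumes that the inverse covariance matrix $\Omega$ is itself sparse. It includes the Graphical lasso (Yuan and Lin, 2007) and CLIME (Cai, Liu and Luo, 2011).

Kang, Lian and Deng (2023) joined the two families. They assume a \emph{partial ordering}: the variables form groups, such as the stages of a production line, and only the groups are ordered. Their block Cholesky decomposition (BCD) is $\Omega=T'D^{-1}T$, with sparse regressions $T$ between groups and a sparse residual precision $D^{-1}$ within groups. They argue that the partial ordering improves the rate of estimation. Their theoretical evidence compares two upper bounds in Frobenius norm. Such a comparison leaves open whether another estimator could do equally well without the ordering, for example by searching over all orderings.

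In this work we compare the minimax errors with and without the ordering. Suppose that the rows and columns of both factors have at most $d$ nonzero entries and that the eigenvalues of $\Omega$ lie in a fixed, sufficiently wide interval. The following table gives $\sqrt n$ times the minimax error, up to logarithmic factors, for the three matrix norms in the simulations of Kang et al.\ (2023).

\begin{center}
\begin{tabular}{lccl}
\hline
Norm & Ordering known & Ordering unknown & Proved for\\
\hline
Frobenius & $\sqrt{pd}$ & $\sqrt{pd}$ & $p\ge d$,\ \ $n\gtrsim d^{3}\log p$\\
Spectral & $d$ & $d^2$ & $p\ge d^6$,\ $n\gtrsim d^{50}\log p$\\
Matrix $\ell_1$ & $d^2$ & $d^3$ & $p\ge d^4$,\ $n\gtrsim d^{6}\log p$\\
\hline
\end{tabular}
\end{center}

A row of $\Omega$ has up to $d^3$ nonzero entries, and methods that use only this fact have error of order $d^3\sqrt{\log p/n}$ in both operator norms (Ren et al., 2015). In the $\ell_1$ norm, therefore, the whole polynomial advantage of the BCD comes from knowing the ordering. In the spectral norm one factor $d$ comes from the existence of a sparse factorization and a second from knowing its ordering. In the Frobenius norm the ordering hardly matters. We also prove a lower bound for every sample size, which shows that the ordering can decide whether consistent estimation in spectral norm is possible. No lower bound here uses a computational assumption.

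Section \ref{sec:method} defines the model and two estimators and reviews related work. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} lists what remains open. The proofs are in the Appendix.

\section{The Proposed Method}\label{sec:method}

We write $|x|_w$ for the $\ell_w$ norm of a vector. For a matrix $B$, $\|B\|_w$ is the operator norm induced by $|\cdot|_w$, $\|B\|_F$ is the Frobenius norm, and $|B|_\infty$ is the largest absolute entry. A matrix is \emph{$s$-sparse} if each row and each column has at most $s$ nonzero entries. Let $[p]=\{1,\dots,p\}$.

\subsection{Block Cholesky Models with Known and Unknown Ordering}

A partial ordering $\cP$ is an ordered partition of $[p]$ into groups. Let $X\sim\cN(0,\Sigma)$ and $\Omega=\Sigma^{-1}$. Regressing every variable on the variables of all earlier groups gives $X=AX+\epsilon$, where $D=\Cov(\epsilon)$ is block diagonal. We call $\epsilon$ the innovations. With $T=I-A$ and $\Theta=D^{-1}$,
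\begin{equation}\label{bcd}
\Omega=T'\Theta T .
\end{equation}
Given $\cP$, this is the only factorization in which $\Theta$ is block diagonal and $A_{ij}\ne0$ only if $j$ lies in an earlier group than $i$.

Fix $\theta>1$ and integers $1\le b\le a\le p$, with $p\ge4$. Let $\cB_\cP$ be the set of $\Omega$ with eigenvalues in $[1/\theta,\theta]$ for which $T$ is $a$-sparse and $\Theta$ is $b$-sparse. Let $\cB=\bigcup_\cP\cB_\cP$. We observe $n$ independent copies of $X$, with sample covariance matrix $S$, and put
\[
K=a^2b,\qquad \lambda=\sqrt{\log p/n}.
\]
Every member of $\cB$ is $K$-sparse.

For a class $\mathcal C$, the minimax error $R_w(\mathcal C)$ is the infimum of all $r$ for which some estimator satisfies $\sup_{\Omega\in\mathcal C}\Pr(\|\hat\Omega-\Omega\|_w>r)\le1/4$. We compare
\[
\Rk_w=\max_\cP R_w(\cB_\cP)\qquad\text{and}\qquad \Ru_w=R_w(\cB),
\]
and we define $\Rk_F$ and $\Ru_F$ likewise. By transposition, conjugate exponents give the same errors, so it suffices to treat $1\le w\le2$.

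\subsection{Parameter Estimation}

The first estimator uses $\cP$. It solves only convex programs and is positive definite. The tuning constants $L_1,L_2,L_3$ depend only on $\theta$, and an infeasible program returns zero.

\medskip\noindent\textbf{Algorithm 1} (ordering known)

\emph{Step 1.} For each $i$, let $\cI$ be the union of the groups before that of $i$. Let $\tilde\beta_i$ minimize $|\beta|_1$ subject to $|S_{\cI i}-S_{\cI\cI}\beta|_\infty\le L_1\lambda$.

\emph{Step 2.} For $j\in\cI$, let $\gamma_j$ minimize $\gamma'S_{\cI\cI}\gamma$ subject to $|S_{\cI\cI}\gamma-e_j|_\infty\le L_1\lambda$. Put $\bar A_{ij}=\tilde\beta_{ij}+\gamma_j'(S_{\cI i}-S_{\cI\cI}\tilde\beta_i)$. Obtain $\hat A$ by keeping the entries with $|\bar A_{ij}|>L_2\lambda$, and set $\hat T=I-\hat A$.

\emph{Step 3.} Let $\hat D$ be the block diagonal part of $\hat TS\hat T'$, and let $\nu=\lambda+a\sqrt b\,\lambda^2$. The $i$th column of $\tilde\Theta$ minimizes $|x|_1$ subject to $|\hat Dx-e_i|_\infty\le L_3\nu$.

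\emph{Step 4.} Let $\hat\Theta$ be nearest to $\tilde\Theta$ in $\|\cdot\|_1$ among symmetric block diagonal matrices with eigenvalues at least $1/\theta$. Output $\hat\Omega=\hat T'\hat\Theta\hat T$.

\medskip
The second estimator does not use $\cP$. It exploits the fact that the support of a product of three sparse matrices has a short description. For $F\subset[p]^2$, let $L(F)$ be the least total number of ones in $0$--$1$ matrices $U_1,\dots,U_4$ of size $2p\times p$ and $N_1,N_2$ of size $2p\times2p$ such that
\[
F=\supp(U_1'N_1U_2)\setminus\supp(U_3'N_2U_4).
\]
Let $\mathcal F$ be the family of nonempty sets $F$ whose indicator matrix $\one_F$ is $2K$-sparse, and put
\[
\tau(F)=\lambda\sqrt{|F|\,L(F)}+K\lambda^2|F| .
\]

\noindent\textbf{Algorithm 2} (ordering unknown)

\emph{Step 1.} Split the sample into halves with covariance matrices $S_1$ and $S_2$. Let $\check\Omega$ minimize $|S_1B-I|_\infty$ over $B\in\cB$.

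\emph{Step 2.} Put $\bar\Omega=2\check\Omega-\check\Omega S_2\check\Omega$.

\emph{Step 3.} Output a minimizer $\hat\Omega$, over $B\in\cB$, of
$\max_{F\in\mathcal F}\bigl|\sum_{(i,j)\in F}(\bar\Omega-B)_{ij}\bigr|/\tau(F)$.

\medskip
The minimizers exist because $\cB$ is compact. Algorithm 2 is an exhaustive search, and its purpose is to identify the minimax rate.

\subsection{Comparison and Connection with Existing Work}

Zeros in $T$ and $\Theta$ define a Gaussian chain graph model in the sense of Andersson, Madigan and Perlman (2001); see Drton and Eichler (2006). Wang and Bhattacharyya (2021) and Zhao, Zhang and Wang (2023) give conditions under which the groups and their order can be recovered. We impose no identifiability condition, since our target is $\Omega$.

For a known full ordering, Verzelen (2010) obtained minimax rates in Kullback--Leibler loss, and Liu and Ren (2020) treated bandable factors in the spectral and Frobenius norms. Lee, Lee and Lin (2019) proved operator norm bounds under row and column sparsity, which is our case $b=1$. Published results for an unknown full ordering mostly show that little is lost. Examples are van de Geer and B\"uhlmann (2013) for Frobenius error, and Gao, Tai and Aragam (2022) for graph recovery under equal error variances. Our Theorem \ref{thm:frob} is of this kind and is included for contrast. Our main results are Theorems \ref{thm:all} and \ref{thm:sharp}.

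Several tools are borrowed. Algorithm 1 combines the Dantzig selector (Cand\`es and Tao, 2007), the bias correction of Javanmard and Montanari (2014), CLIME, and the symmetrization of Yuan (2010). Step 2 of Algorithm 2 follows Jankov\'a and van de Geer (2015), and Step 3 is a minimum distance rule in the spirit of Yatracos (1985). Lemma \ref{lem:bl} is a version of a lemma of Bilu and Linial (2006). The mixture argument in Lemma \ref{lem:mix} follows Cai and Zhou (2012) and Cai, Liu and Zhou (2016). The ingredients specific to this paper are the hard families of block Cholesky models and the analysis of the test sets $\mathcal F$.

\section{Theoretical Properties}\label{sec:theory}

Throughout, $1\le b\le a\le p$, $1\le w\le2$, and $\theta$ is at least a sufficiently large absolute constant. The positive constants $c$ and $C$ depend only on $\theta$ and may change from line to line.

\begin{theorem}[Known ordering]\label{thm:known}
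(a) If $n\ge Ca^2\log p$ and $\Omega\in\cB_\cP$, then with probability at least $1-1/p$ the output of Algorithm 1 satisfies
\[
\|\hat\Omega-\Omega\|_w\le C\,a\,(ab)^{1/w-1/2}\,\lambda\,(1+b\sqrt a\,\lambda).
\]
(b) If $p\ge a^3b$ and $n\ge a^2$, then $\Rk_w\ge c\,a\,(ab)^{1/w-1/2}/\sqrt n$.
\end{theorem}

\begin{theorem}[Unknown ordering, every sample size]\label{thm:all}
Let $K_p=\min(p,a^2b)$. For every $n\ge1$,
\[
\Ru_w\ge\frac{c\,K_p^{1/w}}{\sqrt{\max(n,K_p)}} .
\]
If $p\le a^2b$, an estimator that uses no sparsity attains this bound up to a constant. For any $p$, if $n\ge Ca^4b^2\log p$, then $\Ru_1\le Ca^2b\,\lambda$.
\end{theorem}

\begin{theorem}[Unknown ordering, every operator norm]\label{thm:sharp}
(a) If $n\ge Ca^5b^3\log p$ and $\Omega\in\cB$, then with probability at least $1-1/p$ the output of Algorithm 2 satisfies
\[
\|\hat\Omega-\Omega\|_w\le C\,a\,(ab)^{1/w}\,\lambda\,\log^2(2a).
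\]
(b) If $p\ge a^5b$ and $n\ge a^{50}$, then
\[
\Ru_w\ge\frac{c\,a\,(ab)^{1/w}}{\sqrt n\,\log(2a)} .
\]
\end{theorem}

\begin{theorem}[Frobenius norm]\label{thm:frob}
If $n\ge C(a^2+ab^2)\log p$, then
\[
c\sqrt{pa/n}\le\Rk_F\le\Ru_F\le C\sqrt{pa}\,\lambda .
\]
\end{theorem}

Four remarks explain these results.

First, Theorems \ref{thm:known} and \ref{thm:sharp} determine the value of the ordering. For $p\ge a^5b$ and $n\ge Ca^{50}\log p$,
\[
\frac{c\sqrt{ab}}{\log(2a)\sqrt{\log p}}\ \le\ \frac{\Ru_w}{\Rk_w}\ \le\ C\sqrt{ab}\,\log^2(2a)\sqrt{\log p}.
\]
The factor $\sqrt{ab}$ does not depend on $w$, and the conditions allow $p\gg n$.

Second, for $w=1$ the condition $n\ge a^{50}$ is not needed. By Theorems \ref{thm:known} and \ref{thm:all}, the ratio is $\sqrt{ab}$ up to a factor $C\sqrt{\log p}$ as soon as $p\ge a^3b$ and $n\ge Ca^4b^2\log p$. For $p\ge a^3b$, the sample size needed for consistency in $\|\cdot\|_1$ is $a^3b$ with the ordering and $a^4b^2$ without it, up to a factor $\log p$.

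Third, dependence within groups has an effect of its own. Take $p=a^2b$. For every $n$, the spectral error without the ordering has exact order $\min(1,\sqrt{p/n})$, as if there were no sparsity. If $b=1$, this is at most $a/\sqrt n$, so the bound of Algorithm 1 offers no improvement. If $a=b=p^{1/3}$, Algorithm 1 is consistent for $n\gg p^{5/6}\log p$, whereas consistency without the ordering requires $n\gg p$.

Fourth, the lower bounds in Theorems \ref{thm:all} and \ref{thm:sharp} hold even if the groups are revealed and only their order is hidden, because each hard family uses a single partition. The mechanism is as follows. Through $T$ and $\Theta$, one variable $V$ can drive about $ab$ outputs, each with weight $(ab)^{-1/2}$. A further variable can be attached to an output with a few edges, either after it or before it. The two choices differ only in the entry of $\Omega$ that links this variable to $V$, and that entry is $\sqrt{ab}$ times smaller than the edge. With the ordering, the entry is read off from the edge. Without it, the entry has to be estimated separately.

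\section{Discussion}\label{sec:disc}

In the ranges stated above, a partial ordering is worth a factor $\sqrt{ab}$ in the operator norms and nothing in the Frobenius norm, up to logarithms. This supports the claim of Kang et al.\ (2023) that ordering information improves the rate, but places the polynomial gain in different norms from the one they analyzed. The statements concern worst cases and do not describe typical matrices.

Several questions remain open. First, the logarithmic factors are not matched. Second, the exponent $50$ comes from a crude perturbation bound. For smaller $n$, or for $a^2b<p<a^5b$, we have not determined the spectral rate beyond the bounds above. Third, we have not treated $b>a$. Fourth, we do not know whether the spectral rate of Algorithm 2 can be attained in polynomial time.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

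Andersson, S. A., Madigan, D. and Perlman, M. D. (2001). Alternative Markov properties for chain graphs. \emph{Scand. J. Statist.} 28.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann. Statist.} 44.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.

Drton, M. and Eichler, M. (2006). Maximum likelihood estimation in Gaussian chain graph models under the alternative Markov property. \emph{Scand. J. Statist.} 33.

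Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.

Huang, J. Z., Liu, N., Pourahmadi, M. and Liu, L. (2006). Covariance matrix selection and estimation via penalised normal likelihood. \emph{Biometrika} 93.

Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Statist.} 9.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Kang, X., Lian, J. and Deng, X. (2023). On block Cholesky decomposition for sparse inverse covariance estimation. arXiv:2308.09256.

Lee, K., Lee, J. and Lin, L. (2019). Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. \emph{Ann. Statist.} 47.

Liu, Y. and Ren, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. \emph{Ann. Statist.} 48.

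Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. \emph{Biometrika} 86.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18.

van de Geer, S. and B\"uhlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. \emph{Ann. Statist.} 41.

Verzelen, N. (2010). Adaptive estimation of covariance matrices via Cholesky decomposition. \emph{Electron. J. Statist.} 4.

Wang, Y. and Bhattacharyya, A. (2021). Identifiability of AMP chain graph models. arXiv:2106.09350.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.

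Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. \emph{J. Mach. Learn. Res.} 11.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94.

Zhao, R., Zhang, H. and Wang, J. (2023). Identifiability and consistent estimation for Gaussian chain graph models. arXiv:2303.01031.
\par}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first collect general lemmas, then build the components of the hard families, and finally prove the theorems.

\begin{lemma}\label{lem:basic}
Let $\Omega$ and $\Omega_1$ have eigenvalues in $[1/\theta,\theta]$.

(i) For every $\cP$, the eigenvalues of $\Theta$ lie in $[1/\theta,\theta]$, and $\|T\|_2,\|T^{-1}\|_2\le\theta$.

(ii) The quantity $\tr(\Sigma\Omega_1)-p-\log\det(\Sigma\Omega_1)$ lies between $c\|\Omega_1-\Omega\|_F^2$ and $C\|\Omega_1-\Omega\|_F^2$. The laws of $n$ observations under $\Omega$ and $\Omega_1$ have total variation distance at most $C\sqrt n\|\Omega_1-\Omega\|_F$.

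(iii) For a fixed matrix $B$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
|\tr B(S-\Sigma)|\le C\bigl(\|B\|_F\sqrt{x/n}+\|B\|_2\,x/n\bigr).
\]
\end{lemma}

\begin{proof}
Each block of $\Theta$ is a principal submatrix of the inverse of a principal submatrix of $\Sigma$. Together with \eqref{bcd}, this gives (i). For (ii), the eigenvalues $t$ of $\Sigma^{1/2}\Omega_1\Sigma^{1/2}$ lie in $[\theta^{-2},\theta^2]$, where $t-1-\log t$ is comparable to $(t-1)^2$. The second claim follows from Pinsker's inequality. Part (iii) is the Hanson--Wright inequality (Rudelson and Vershynin, 2013).
\end{proof}

\begin{lemma}\label{lem:re}
Let $B\succeq I/\theta$, $|\hat B-B|_\infty\le1/(8\theta s)$ and $|x|_1\le2\sqrt s|x|_2$. Then $|x|_2\le4\theta\sqrt s|\hat Bx|_\infty$ and $|x|_1\le8\theta s|\hat Bx|_\infty$.
\end{lemma}

\begin{proof}
We have $|x|_1|\hat Bx|_\infty\ge x'\hat Bx\ge|x|_2^2/\theta-|x|_1^2/(8\theta s)\ge|x|_2^2/(2\theta)$.
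\end{proof}

The condition on $x$ holds for $x=\hat y-y$ whenever $y$ has at most $s$ nonzero entries and $|\hat y|_1\le|y|_1$.

\begin{lemma}\label{lem:bl}
If $E$ is $s$-sparse and $|\one_\cI'E\one_\cJ|\le\rho\sqrt{|\cI||\cJ|}$ for all index sets $\cI,\cJ$, then $\|E\|_2\le2\rho(1+\log s)$.
\end{lemma}

\begin{proof}
Since $|E|_\infty\le\rho$, we also have $|\one_\cI'E\one_\cJ|\le\rho s\min(|\cI|,|\cJ|)$. Let $x,y$ be nonnegative unit vectors, and put $f(u)=\#\{i:x_i>u\}$ and $g(v)=\#\{j:y_j>v\}$. Then $\int_0^\infty uf(u)\,du=\int_0^\infty vg(v)\,dv=1/2$ and
\[
x'Ey=\int_0^\infty\!\!\int_0^\infty\one_{\{x>u\}}'E\,\one_{\{y>v\}}\,du\,dv .
\]
On $\{v<u/s\}$ the integrand is at most $\rho sf(u)$ in absolute value, so this region contributes at most $\rho/2$. The same holds for $\{u<v/s\}$. On the remaining region, $\sqrt{fg}\le(fu/v+gv/u)/2$ gives a contribution of at most $\rho\log s$. Splitting general vectors into positive and negative parts costs a factor $2$.
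\end{proof}

\begin{lemma}[Assouad]\label{lem:assouad}
Let $\omega$ be uniform on $\{0,1\}^m$. Suppose that changing one coordinate of $\omega$ changes the law of the data by at most $1/5$ in total variation. Then for any estimator $\hat\omega\in\mathbb R^m$, possibly randomized, with probability at least $1/3$ we have $|\hat\omega_j-\omega_j|\ge1/2$ for at least $m/10$ coordinates.
\end{lemma}

\begin{proof}
Each coordinate has such an error with probability at least $(1-1/5)/2=2/5$. If $\pi$ is the probability in question, then $2/5\le\pi+(1-\pi)/10$.
\end{proof}

\noindent\textbf{A random pattern.}
Fix integers $k,q\ge1$ and put $m=k^2q$. We use three index sets: \emph{inputs} $r\in[k]\times[k]$, \emph{outputs} $h=(r,g)$ with $g\in[q]$, and \emph{targets} $j=(i,g)$ with $i\in[k^2]$ and $g\in[q]$. There are $m$ outputs and $m$ targets.

Draw $\omega$ uniformly from $\{0,1\}^m$, and then draw a $0$--$1$ matrix $\sigma=(\sigma_{rj})$ with independent columns. If $\omega_j=0$, column $j$ is zero. If $\omega_j=1$, it has a single one in each of the $k$ sets $\{t\}\times[k]$, at independent uniform positions. Define the $m\times m$ matrix
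\[
\Gamma_{(r,g),(i,\tilde g)}=\sigma_{r,(i,g)}\,1\{g=\tilde g\}.
\]
Call $\sigma$ \emph{good} if $\Gamma$ is $k$-sparse. Columns of $\Gamma$ have at most $k$ ones, and each row sum is binomial with mean $k/2$. By the Chernoff bound,
\begin{equation}\label{good}
\Pr(\sigma\text{ is not good})\le me^{-k/6}.
\end{equation}

\begin{lemma}\label{lem:mix}
Let $k\le n$ and $n\mu^2\le1/25$. We observe $n$ copies of $(G,z)$, where $G\sim\cN(0,I_m)$ and, given $G$, $z\sim\cN(\mu\sigma G,I)$. Then any estimator, possibly randomized, satisfies $\|\hat\sigma'-\sigma'\|_w\ge kq^{1/w}/20$ with probability at least $1/3$. The same holds if $z\sim\cN(\mu\Gamma G,I)$ given $G$.
\end{lemma}

\begin{proof}
Fix $j$ and all other columns of $\sigma$. Compare the mixture law for $\omega_j=1$ with the law for $\omega_j=0$. The inner product $\zeta$ of two independent draws of column $j$ is Binomial$(k,1/k)$. In both models,
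\[
1+\chi^2=\mathbb E\bigl(\mathbb E_{G_j}e^{\mu^2\zeta G_j^2}\bigr)^n=\mathbb E(1-2\mu^2\zeta)^{-n/2}\le\mathbb E\,e^{2n\mu^2\zeta}\le\exp(e^{2/25}-1)<1.1 .
\]
So the total variation distance is below $1/5$. By convexity this remains true after averaging over the other columns. Apply Lemma \ref{lem:assouad} to $\hat\omega=\hat\sigma'\one/k$. Since $\sigma'\one=k\omega$ and $|\one|_w=k^{2/w}$, with probability at least $1/3$,
\[
\|\hat\sigma'-\sigma'\|_w\ge k^{1-2/w}|\hat\omega-\omega|_w\ge\tfrac12k^{1-2/w}(m/10)^{1/w}\ge kq^{1/w}/20 .\qedhere
\]
\end{proof}

\noindent\textbf{The fan-out unit.}
We describe a Gaussian model by its quadratic form $x'\Omega x$. Let $1\le b_0\le a_0$ and $q=a_0b_0$. Choose a symmetric orthogonal $b_0\times b_0$ matrix with first column $b_0^{-1/2}\one$, and let $O$ be block diagonal with $a_0$ copies of it. Let $v\in\mathbb R^q$ equal $a_0^{-1/2}$ at the first position of each block and zero elsewhere. Then $Ov=q^{-1/2}\one$. Put $\Theta_\pm=I\pm O/2$.

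A \emph{unit} with scalar input $V$ consists of three groups $H^+,H^-,Y\in\mathbb R^q$, in this order. Define the linear forms
\[
\epsilon^\pm=H^\pm\mp vV,\qquad \xi=Y-\Theta_+H^+-\Theta_-H^-,
\]
and, for $u\in\mathbb R^q$,
\[
Q(u)=(\epsilon^+-u)'\Theta_+(\epsilon^+-u)+(\epsilon^--u)'\Theta_-(\epsilon^--u)+|\xi-u|_2^2 .
\]
If $V$ is an earlier variable and $u$ is a linear function of earlier variables, then $Q(u)$ is in block Cholesky form, with $b_0$-sparse residual precision. Apart from the coefficients in $u$, its regression matrix is $2a_0$-sparse and has bounded norm. Since $\Theta_++\Theta_-=2I$ and $\Theta_+-\Theta_-=O$,
\begin{equation}\label{unit}
Q(u)=Q(0)-2u'\eta+3|u|_2^2,\qquad\text{where}\quad \eta:=\Theta_+\epsilon^++\Theta_-\epsilon^-+\xi=Y-q^{-1/2}\one V .
\end{equation}

A \emph{bank} consists of $k^2$ units with inputs $V=(V_r)$, whose groups are merged into three groups $H^+,H^-,Y\in\mathbb R^m$. Identity \eqref{unit} holds for a bank with $\eta=Y-JV$, where $(JV)_{(r,g)}=q^{-1/2}V_r$. Note that
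\begin{equation}\label{J}
\|J\|_2=1,\qquad J'\Gamma=q^{-1/2}\sigma .
\end{equation}

\noindent\textbf{The routing network.}
Let $k=2^\ell$ with $\ell\ge2$, and let $0<\beta\le(2k)^{-1/2}$. We define a directed Gaussian model on variables $(G,W)$ that does not depend on $\sigma$. The targets $G_j$ have no parents.

For each target $j$ and each $t\in[k]$ there is a complete binary \emph{out-tree} of depth $\ell$. Its root is a child of $G_j$, its edges point away from the root, and its $k$ leaves are labeled $(j,r)$ with $r\in\{t\}\times[k]$. For each output $h=(r,g)$ there is a complete binary \emph{in-tree} of depth $2\ell$, with edges pointing to its root $U_h$. Its $k^2$ leaves are the out-tree leaves $((i,g),r)$, $i\in[k^2]$.

The tree variables form $W$. Edges leaving a target have weight $\beta$, and all other edges have weight $1/2$. Each variable is the weighted sum of its parents plus independent $\cN(0,1)$ noise. Let $Q_{\rm net}$ be the quadratic form of this model. The graph is layered, and the edges between consecutive layers form disjoint stars. Hence the weight matrix has norm at most $2^{-1/2}$, and the eigenvalues of the model lie between positive absolute constants.

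Given $\sigma$, call a tree variable \emph{active} if it lies on the path from $G_j$ through the leaf $(j,r)$ to the in-tree root, for some $(r,j)$ with $\sigma_{rj}=1$. Let $W_1$ be the active and $W_0$ the inactive tree variables.

\begin{lemma}\label{lem:net}
For every good $\sigma$ there is a full ordering of $(G,W)$ of the form $W_0,G,W_1$ whose Cholesky factor is $Ck\ell$-sparse. Let $\epsilon_G=G-B_GW_0$ and $\epsilon_{W_1}$ be the innovations of $G$ and $W_1$ in this ordering. Then
\begin{equation}\label{U}
U=B_0W_0+\kappa\,\Gamma G+B_1\epsilon_{W_1},
\end{equation}
where $B_0$ and $B_1$ are $Ck\ell$-sparse, and $\kappa\ge\beta k^{-4}$ does not depend on $\sigma$. Moreover, $\|B_0\|_2,\|\kappa\Gamma\|_2,\|B_1\|_2\le C$ and $\|B_G\|_2\le C\beta\sqrt k$. Here $C$ is absolute.
\end{lemma}

\begin{proof}
The active variables of an out-tree form at most one path from the root to a leaf. Let $\partial_j$ be the set of inactive variables in the out-trees of $j$ whose parent is active or is $G_j$. Let $\mathcal Z_j$ consist of $G_j$, $\partial_j$ and the active variables in the out-trees of $j$. Then $|\mathcal Z_j|\le1+k(2\ell+1)$. The sets $\mathcal Z_j$ are disjoint, and each contains the parents of its members. The joint density is therefore the product of the marginal densities of the $\mathcal Z_j$ and the conditional densities of all other variables given their parents.

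An inactive variable outside $\bigcup_j\partial_j$ has all its parents in $W_0$. In an out-tree this holds by definition. In an in-tree it holds because the child of an active variable is active. Now order the variables as follows: the sets $\partial_j$; the other inactive variables, parents first; $G$; the active out-tree variables; the other active variables, parents first. Factor the density of each $\mathcal Z_j$ in the induced order. Every factor is then a conditional density given earlier variables, so this is the Cholesky factorization. Each regression either stays inside one $\mathcal Z_j$ or uses only original tree edges. Hence the factor is $Ck\ell$-sparse.

Given $G_j$, the out-trees of $j$ are independent. So an active leaf $(j,r)$ equals $\kappa_0G_j$ plus a linear combination of the $\ell$ members of $\partial_j$ and the $\ell+1$ active innovations in its own out-tree. Here $\kappa_0=\beta(P^{-1})_{\ell0}$, where $P$ is the precision matrix of the active path given $G_j$ and $\partial_j$, indexed by depth $0,\dots,\ell$. The matrix $P$ is the same for all paths. It is tridiagonal, with diagonal $(3/2,\dots,3/2,1)$ and off-diagonal entries $-1/2$. The matrix $I-\frac23P$ is entrywise nonnegative with norm at most $2/3$, so the Neumann series gives $(P^{-1})_{\ell0}\ge\frac23\,3^{-\ell}$.

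Next substitute the defining equations of the active internal variables in the in-tree of $h$. This expresses $U_h$ as $4^{-\ell}$ times the sum of its active leaves, plus a combination of inactive variables and active innovations of that in-tree. Since $\sigma$ is good, there are at most $k$ active leaves and at most $Ck\ell$ terms in all. This proves \eqref{U} with $\kappa=4^{-\ell}\kappa_0\ge\frac23\beta\,12^{-\ell}\ge\beta k^{-4}$. A variable of $W_0$ or an innovation of $W_1$ enters at most two rows of \eqref{U}, one through its out-tree and one through its in-tree. So $B_0$ and $B_1$ are $Ck\ell$-sparse.

By Lemma \ref{lem:basic}(i), the covariance of $(W_0,G,\epsilon_{W_1})$ is bounded below, and that of $U$ is bounded above. This bounds the norms of the coefficients in \eqref{U}. Finally, $B_G=\Cov(G,W_0)\Cov(W_0)^{-1}$, and $\|\Cov(W,G)\|_2\le C\beta\sqrt k$ because the edges leaving $G$ form a matrix of norm $\beta\sqrt k$.
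\end{proof}

\noindent\textbf{Conventions for the lower bounds.}
Lemmas \ref{lem:basic}(ii) and \ref{lem:assouad}, applied to $\diag(1+c\,\omega_j/\sqrt n)$, give the lower bound $c/\sqrt n$ in the operator norms and $c\sqrt{p/n}$ in the Frobenius norm. We may therefore assume that $a$ exceeds a large absolute constant, and $o(1)$ refers to $a\to\infty$. With $C_1$ a large absolute constant, we set
\[
a_0=\lfloor a/C_1\rfloor,\qquad b_0=\min(b,a_0),\qquad q=a_0b_0\ge c\,ab,
\]
unless stated otherwise. A model with fewer than $p$ variables is padded with independent standard normal variables. Every model that we place in $\cB$ has eigenvalues between positive absolute constants, and this fixes the lower limit on $\theta$.

\begin{proof}[\bf Proof of Theorem \ref{thm:known}]
(a) Let $t_i$ be the $i$th row of $T$. Consider the coordinate vectors, the rows of $T$ and $\Theta T$, and the columns of all matrices $(\Sigma_{\cI\cI})^{-1}$ for the sets $\cI$ of Step 1, padded with zeros. These are at most $4p^2$ vectors of bounded norm. By Lemma \ref{lem:basic}(iii), with probability at least $1-1/(2p)$,
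\begin{equation}\label{event}
|x'(S-\Sigma)y|\le C\lambda\quad\text{for all such }x,y .
\end{equation}
We work on this event and take $L_1$ to be its constant.

Since $(\Sigma t_i)_\cI=0$, we have $|(St_i)_\cI|_\infty\le L_1\lambda$. So the true coefficient vector $\beta_i$ is feasible in Step 1. As $a\lambda$ is small, Lemma \ref{lem:re} gives $|\tilde\beta_i-\beta_i|_1\le Ca\lambda$. In Step 2, $(\Sigma_{\cI\cI})^{-1}e_j$ is feasible, so $\gamma_j'S_{\cI\cI}\gamma_j\le C$. Moreover,
\[
\bar A_{ij}-A_{ij}=\gamma_j'(St_i)_\cI+(e_j-S_{\cI\cI}\gamma_j)'(\tilde\beta_i-\beta_i).
\]
The second term is at most $Ca\lambda^2\le C\lambda$ in absolute value. Given the observations of $X_\cI$, the first is centered normal with variance $D_{ii}\gamma_j'S_{\cI\cI}\gamma_j/n$. Outside a further event of probability $1/(2p)$, we therefore have $|\bar A-A|_\infty\le L_2\lambda$ for a suitable $L_2$. Then $\supp\hat A\subset\supp A$, and $\delta=\hat T-T$ is $a$-sparse with $|\delta|_\infty\le2L_2\lambda$. Hence
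\begin{equation}\label{delta}
\|\delta\|_1,\ \|\delta'\|_1,\ \|\delta\|_2\le Ca\lambda,\qquad \|\delta\|_F\le C\sqrt{pa}\,\lambda .
\end{equation}

If $i$ and $j$ lie in the same group, the rows $\delta_i$ and $\delta_j$ are supported on $\cI$. So
\[
|(\hat TS\hat T'-TST')_{ij}|\le|\delta_i'St_j|+|t_i'S\delta_j|+|\delta_i'\Sigma\delta_j|+|\delta_i|_1|\delta_j|_1|S-\Sigma|_\infty\le Ca\lambda^2 .
\]
With \eqref{event} and $\|\Theta\|_1\le\theta\sqrt b$, this gives $|\hat D-D|_\infty\le C\lambda$ and $|\hat D\Theta-I|_\infty\le L_3\nu$ for a suitable $L_3$. By Lemma \ref{lem:re}, each column of $\tilde\Theta-\Theta$ has $\ell_2$ norm at most $C\sqrt b\,\nu$ and $\ell_1$ norm at most $Cb\nu$. Step 4 and symmetry then give $\|\hat\Theta-\Theta\|_2\le\|\hat\Theta-\Theta\|_1\le Cb\nu$.

Now write
\begin{equation}\label{split}
\hat\Omega-\Omega=\delta'\Theta T+\hat T'\Theta\delta+\hat T'(\hat\Theta-\Theta)\hat T .
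\end{equation}
An $s$-sparse matrix satisfies $\|B\|_1\le\sqrt s\|B\|_2$. The matrices $\Theta T$ and $\hat T'\Theta$ are $ab$-sparse, $\hat T$ is $a$-sparse, and all three have bounded spectral norm. Therefore
\[
\|\hat\Omega-\Omega\|_2\le C(a\lambda+b\nu),\qquad \|\hat\Omega-\Omega\|_1\le C(a\sqrt{ab}\,\lambda+ab\nu).
\]
Since $b\le a$, we have $\sqrt b\,\nu\le\sqrt a\,\lambda(1+b\sqrt a\,\lambda)$. This proves the claim for $w=1,2$. The Riesz--Thorin inequality $\|B\|_w\le\|B\|_1^{2/w-1}\|B\|_2^{2-2/w}$ gives the other cases.

(b) Take $k=a_0$, $\mu=1/(10\sqrt n)$ and one bank. Consider
\[
x'\Omega_\sigma x=|V|_2^2+|G|_2^2+Q(\mu\Gamma G)
\]
with the fixed partial ordering $(V,G),H^+,H^-,Y$. There are at most $5m\le a^3b$ variables. For good $\sigma$ we have $\|\mu\Gamma\|_2\le\mu k\le1$, so $\Omega_\sigma\in\cB_\cP$.

By \eqref{unit}, the pair $(G,\eta)$ is sufficient for $\sigma$, and $\eta/\sqrt3\sim\cN(\sqrt3\mu\Gamma G,I)$ given $G$. By \eqref{unit} and \eqref{J}, the $(G,V)$ block of $\Omega_\sigma$ is $\mu q^{-1/2}\sigma'$. By Lemma \ref{lem:mix}, any estimator has error at least $\mu kq^{1/w-1/2}/20$ with probability at least $1/3$ under the prior. The bound \eqref{good} is $o(1)$, so this probability exceeds $1/4$ for some good $\sigma$.
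\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:all}]
\emph{Lower bound.} In this proof let $m=a_0q=a_0^2b_0$. If $6m>p$, decrease $b_0$ and then $a_0$, one step at a time, until $6m\le p$. Each step divides $m$ by at most $4$, so $cK_p\le m\le K_p$. Put $\mu=c_0/\sqrt{\max(n,m)}$ and $s=\mu\sqrt q$, where $c_0\le1/3$ is a small absolute constant. Then $a_0s^2\le1/9$.

Take one unit with input $V$. Add a pair of variables $Z^0_{ht},Z^1_{ht}$ for each $(h,t)\in[q]\times[a_0]$. There are $1+3q+2m\le p$ variables. Given $\omega\in\{0,1\}^{[q]\times[a_0]}$, call $Z^{\rm e}_{ht}=Z_{ht}^{\omega_{ht}}$ early and $Z^{\rm l}_{ht}=Z_{ht}^{1-\omega_{ht}}$ late. With $u_h=s\sum_tZ^{\rm e}_{ht}$, define
\begin{equation}\label{family}
x'\Omega_\omega x=V^2+\bigl(|Z^{\rm e}|_2^2-3|u|_2^2\bigr)+Q(u)+\sum_{h,t}(Z^{\rm l}_{ht}-sY_h)^2 .
\end{equation}

Use the partial ordering $V,Z^{\rm e},H^+,H^-,Y,Z^{\rm l}$, with each $Z$ variable in a group of its own. The bracket in \eqref{family} is block diagonal, with $a_0\times a_0$ blocks $I-3s^2\one\one'$ whose eigenvalues lie in $[2/3,1]$. Its Cholesky factor is therefore $a_0$-sparse. The other terms are already in block Cholesky form. Thus $T$ is $4a_0$-sparse and $\Theta$ is $b_0$-sparse. The form \eqref{family} has six successive stages, each with bounded coefficients and well-conditioned residual precision, so its eigenvalues lie between absolute constants. Hence $\Omega_\omega\in\cB$.

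Expanding \eqref{family} by \eqref{unit} gives
\[
x'\Omega_\omega x=V^2+Q(0)+|Z|_2^2-2s\sum_{h,t}Y_h(Z^0_{ht}+Z^1_{ht})+a_0s^2|Y|_2^2+2\mu V\sum_{h,t}Z_{ht}^{\omega_{ht}} .
\]
Only the last term depends on $\omega$. Changing one bit changes $\Omega_\omega$ by $2\mu$ in Frobenius norm. By Lemma \ref{lem:basic}(ii), Lemma \ref{lem:assouad} applies if $c_0$ is small. The $(Z^1_{ht},V)$ entry of $\Omega_\omega$ is $\mu\omega_{ht}$. So, with probability at least $1/3$,
\[
\|\hat\Omega-\Omega_\omega\|_w\ge|(\hat\Omega-\Omega_\omega)e_V|_w\ge\frac\mu2\Bigl(\frac m{10}\Bigr)^{1/w}\ge\frac{c\,K_p^{1/w}}{\sqrt{\max(n,K_p)}} .
\]

\emph{Upper bounds.} Clip the eigenvalues of $S$ to $[1/\theta,\theta]$ and invert. By Lemma \ref{lem:basic}(iii) and a $1/4$-net of the unit sphere, the spectral error is at most $C\min(1,\sqrt{p/n})$ with probability at least $3/4$. Since $\|B\|_w\le p^{1/w-1/2}\|B\|_2$, this matches the lower bound when $K_p=p$.

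Now let $n\ge CK^2\log p$, and consider $\check\Omega$ from Algorithm 2. With probability at least $1-1/(2p)$, both $|S_1-\Sigma|_\infty$ and $|S_1\Omega-I|_\infty$ are at most $C\lambda$. Then $|S_1(\check\Omega-\Omega)|_\infty\le C\lambda$. The matrix $\check\Omega-\Omega$ is $2K$-sparse, so Lemma \ref{lem:re} gives
\begin{equation}\label{pilot}
\max_j|(\check\Omega-\Omega)e_j|_2\le C\sqrt K\lambda,\qquad \|\check\Omega-\Omega\|_1\le CK\lambda .
\end{equation}
This proves the last claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}(a)]
\emph{Step 1: the truth passes all tests.} We have
\[
\bar\Omega-\Omega=-(\check\Omega-\Omega)\Sigma(\check\Omega-\Omega)-\check\Omega(S_2-\Sigma)\check\Omega .
\]
On the event \eqref{pilot}, the entries of the first term are at most $CK\lambda^2$ in absolute value. For the second term, condition on the first half of the sample. For $F\in\mathcal F$, the matrix $\check\Omega\one_F\check\Omega$ has Frobenius norm at most $\theta^2\sqrt{|F|}$ and spectral norm at most $2K\theta^2$. Also $1\le L(F)\le3|F|$, and at most $(16p^2)^L\le p^{4L}$ sets have $L(F)=L$.

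Apply Lemma \ref{lem:basic}(iii) with $x=8L(F)\log p$ and take a union bound. With probability at least $1-1/p$, the criterion in Step 3 of Algorithm 2 is at most $C$ at $B=\Omega$. On this event, $E=\hat\Omega-\Omega$ satisfies
\begin{equation}\label{tests}
\Bigl|\sum_{(i,j)\in F}E_{ij}\Bigr|\le C\tau(F)\qquad\text{for all }F\in\mathcal F .
\end{equation}
Singletons give $|E|_\infty\le C\lambda$. Since $E$ is $2K$-sparse, $\|E\|_1\le CK\lambda$.

\emph{Step 2: sums over submatrices.} Both $\hat\Omega$ and $\Omega$ have sparse factorizations, possibly for different orderings. Stacking them gives $E=B'\Lambda B$. Here $\Lambda$ is $2p\times2p$ and $b$-sparse, and $B$ is $2p\times p$ with at most $a$ nonzero entries per row and $2a$ per column.

Fix nonempty $\cI,\cJ\subset[p]$ and put $s=\sqrt{|\cI||\cJ|}$. Let $\cI_h$ and $\cJ_h$ be their intersections with the support of row $h$ of $B$. Then $\sum_h|\cI_h|\le2a|\cI|$ and $\sum_h|\cJ_h|\le2a|\cJ|$. For $(h,g)\in\supp\Lambda$, put $r_{hg}=\sqrt{|\cI_h||\cJ_g|}\le a$. By the Cauchy--Schwarz inequality,
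\begin{equation}\label{rsum}
\sum_{(h,g)\in\supp\Lambda}r_{hg}\le\Bigl(b\sum_h|\cI_h|\Bigr)^{1/2}\Bigl(b\sum_g|\cJ_g|\Bigr)^{1/2}\le2abs .
\end{equation}

Let $\mathcal R_t$ be the union of the rectangles $\cI_h\times\cJ_g$ with $r_{hg}\ge2^t$, and let $F_t=\mathcal R_t\setminus\mathcal R_{t+1}$ for $0\le t\le\log_2a$. These sets partition $\mathcal R_0$. The set $\mathcal R_0$ has a $2K$-sparse indicator and contains the support of $E$ within $\cI\times\cJ$. By \eqref{rsum}, at most $2^{1-t}abs$ pairs have $r_{hg}\ge2^t$. Also $F_t$ is covered by rectangles of area $r_{hg}^2<2^{t+1}r_{hg}$. Hence
\begin{gather*}
L(F_t)\le2^{2-t}abs+8a\max(|\cI|,|\cJ|),\\
|F_t|\le2^{t+2}abs,\qquad \sum_t|F_t|\le2K\min(|\cI|,|\cJ|).
\end{gather*}
Multiply the first term of the bound on $L(F_t)$ by the first bound on $|F_t|$, and the second term by the second. This gives
\[
|F_t|\,L(F_t)\le16a^2b^2s^2+16a^3bs^2\le32a^3bs^2 .
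\]
Summing \eqref{tests} over the nonempty $F_t$, we obtain
\[
|\one_\cI'E\one_\cJ|\le C\bigl(a^{3/2}b^{1/2}\lambda\log(2a)+K^2\lambda^2\bigr)s .
\]
The condition on $n$ gives $K^2\lambda\le a^{3/2}b^{1/2}$. Since $K\le a^3$, Lemma \ref{lem:bl} yields $\|E\|_2\le Ca^{3/2}b^{1/2}\lambda\log^2(2a)$. Interpolation with the bound on $\|E\|_1$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}(b)]
Let $k=2^\ell$ be the largest power of two with $k\ell\le a/C_1$. Then $k\ge ca/\log a$ and $k/a=o(1)$. Take the routing network with $\beta=a^{-6}$. Add two banks with the same input $V$, and distinguish them by subscripts $1$ and $2$. The number of variables is $p_0\le10k^4q\le a^5b\le a^6$. With $\kappa$ from Lemma \ref{lem:net}, put
\[
\mu=\frac1{10\sqrt n},\qquad \alpha=\frac{\mu\sqrt q}\kappa\le\frac{a^7k^4}{\sqrt n}=o(1).
\]
Let $\Omega_0$ be the model in which the banks and the network are independent:
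\[
x'\Omega_0x=|V|_2^2+Q_1(0)+Q_2(0)+Q_{\rm net}.
\]

\emph{Step 1: a hard reference family.} For every $\sigma$ define
\[
x'\Omega^*_\sigma x=Q_{\rm net}+|V-\mu\sigma G|_2^2+Q_1(\alpha U)+Q_2(-\alpha U).
\]
In this model $G\sim\cN(0,I)$, and $V\sim\cN(\mu\sigma G,I)$ given $G$. The pair $(G,V)$ is sufficient for $\sigma$, and the $(G,V)$ block of $\Omega^*_\sigma$ is $-\mu\sigma'$. By Lemma \ref{lem:mix}, for any estimator,
\begin{equation}\label{ideal}
\|\hat\Omega-\Omega^*_\sigma\|_w\ge\mu kq^{1/w}/20\quad\text{with probability at least }1/3 .
\end{equation}
The banks share their input, so $\eta_1-\eta_2=Y_1-Y_2$. Hence \eqref{unit} gives
\begin{equation}\label{star}
x'(\Omega^*_\sigma-\Omega_0)x=-2\alpha(Y_1-Y_2)'U-2\mu V'\sigma G+\mu^2|\sigma G|_2^2+6\alpha^2|U|_2^2 .
\end{equation}

\emph{Step 2: a nearby member of $\cB$.} Fix a good $\sigma$. Use the partial ordering
\[
V,\quad W_0,\quad H_1^+,\ H_1^-,\ Y_1,\quad G,\quad H_2^+,\ H_2^-,\ Y_2,\quad W_1,
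\]
where the variables of $(G,W)$ are singletons ordered as in Lemma \ref{lem:net}. This interleaves two independent systems. So the factorization $\Omega_0=T'\Theta T$ is the direct sum of theirs. In particular, $T$ is $C(k\ell+a_0)$-sparse, and $\Theta$ is $b_0$-sparse and diagonal on $(G,W)$. Consider the quadratic form
\[
\Phi=\epsilon_{W_1}'B_1'(Y_1-Y_2)+(\eta_1-\eta_2)'B_0W_0-\kappa\,\eta_2'\Gamma G+\kappa\,\epsilon_G'\Gamma'Y_1 .
\]
Recall that $\eta=\Theta_+\epsilon^++\Theta_-\epsilon^-+\xi$ in each bank. Therefore $\Phi=(Tx)'\Theta\Delta x$, where the nonzero components of $\Delta x$ are
\[
\begin{array}{ll}
B_0W_0&\text{on each of }H_1^+,H_1^-,Y_1,\\[2pt]
\kappa D_G\Gamma'Y_1&\text{on }G,\\[2pt]
-B_0W_0-\kappa\Gamma G&\text{on each of }H_2^+,H_2^-,Y_2,\\[2pt]
D_{W_1}B_1'(Y_1-Y_2)\qquad&\text{on }W_1 .
\end{array}
\]
Here $D_G$ and $D_{W_1}$ are the diagonal covariance matrices of $\epsilon_G$ and $\epsilon_{W_1}$. Each line involves only earlier groups. By Lemma \ref{lem:net}, $\Delta$ is $Ck\ell$-sparse and $\|\Delta\|_2\le C$, with absolute constants. Since $C_1$ is large and $\alpha=o(1)$,
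\[
\Omega_\sigma:=(T-\alpha\Delta)'\Theta(T-\alpha\Delta)\in\cB,\qquad
x'(\Omega_\sigma-\Omega_0)x=-2\alpha\Phi+\alpha^2x'\Delta'\Theta\Delta x .
\]

\emph{Step 3: comparison.} By \eqref{U} and $Y_1-Y_2=\eta_1-\eta_2$,
\[
\Phi-(Y_1-Y_2)'U=\kappa Y_1'\Gamma\epsilon_G-\kappa\,\eta_1'\Gamma G .
\]
Insert $\epsilon_G=G-B_GW_0$ and $\eta_1=Y_1-JV$, and use \eqref{J}. This gives
\[
\Phi=(Y_1-Y_2)'U+\kappa q^{-1/2}V'\sigma G-\kappa Y_1'\Gamma B_GW_0 .
\]
Since $\alpha\kappa q^{-1/2}=\mu$, the first two terms of $-2\alpha\Phi$ are the first two terms of \eqref{star}. Also $\|\mu\sigma\|_2=\alpha\|J'\kappa\Gamma\|_2\le C\alpha$ and $\|\Gamma\|_2\le k$. Therefore
\[
\|\Omega_\sigma-\Omega^*_\sigma\|_2\le C\bigl(\alpha^2+\mu\sqrt q\,k^{3/2}\beta\bigr).
\]
Using $\sqrt{p_0}\le a^3$, $\sqrt q\le a$ and $n\ge a^{50}$, we get
\[
\sqrt{np_0}\,\|\Omega_\sigma-\Omega^*_\sigma\|_2\le C\Bigl(\frac{a^{17}k^8}{\sqrt n}+a^{-1/2}\Bigr)\le C\bigl((k/a)^8+a^{-1/2}\bigr)=o(1).
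\]
So $\|\Omega_\sigma-\Omega^*_\sigma\|_F$ and $\|\Omega_\sigma-\Omega^*_\sigma\|_w$ are both $o(1)/\sqrt n$, uniformly over good $\sigma$. By Lemma \ref{lem:basic}(ii), the two laws of the sample are within $o(1)$ in total variation. Combine this with \eqref{good} and \eqref{ideal}. For any estimator there is a good $\sigma$ such that, under $\Omega_\sigma$,
\[
\Pr\bigl(\|\hat\Omega-\Omega_\sigma\|_w\ge\mu kq^{1/w}/40\bigr)\ge1/3-o(1)>1/4 .
\]
Since $k\ge ca/\log a$ and $q\ge c\,ab$, the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:frob}]
For the lower bound, take two groups of size $\lfloor p/2\rfloor$ and a fixed $\lfloor a/2\rfloor$-regular bipartite graph between them. Let $\Theta=I$, and let $A$ have the entry $c_0\omega_e/\sqrt n$ on each edge $e$, with $c_0$ small. Then $\|A\|_2\le1$, and the off-diagonal block of $\Omega$ is that of $-A$. Changing one bit changes $\Omega$ by at most $Cc_0/\sqrt n$ in Frobenius norm. Lemmas \ref{lem:basic}(ii) and \ref{lem:assouad} give $\Rk_F\ge c\sqrt{pa/n}$. The inequality $\Rk_F\le\Ru_F$ is immediate.

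For the upper bound, run Steps 1--3 of Algorithm 1 on the first half of the sample, once for each of the at most $p^p$ partial orderings. Let $\Omega_\cP$ be the Frobenius projection of $\hat T'\tilde\Theta\hat T$ onto the symmetric matrices with eigenvalues in $[1/\theta,\theta]$, and put $e_\cP=\|\Omega_\cP-\Omega\|_F$. For the true ordering, use \eqref{delta} and \eqref{split}, with $\tilde\Theta$ in place of $\hat\Theta$. For suitable tuning constants, with probability at least $7/8$,
\[
e_\cP\le C\sqrt p\,(\sqrt a\,\lambda+\sqrt b\,\nu)\le C\sqrt{pa}\,\lambda .
\]

Select the candidate that minimizes $f(B)=\tr(S_2B)-\log\det B$. Apply Lemma \ref{lem:basic}(ii), and Lemma \ref{lem:basic}(iii) with $x=2p\log p$. With probability at least $7/8$, all candidates satisfy
\[
c\,e_\cP^2-Cp\lambda^2\le f(\Omega_\cP)-f(\Omega)\le Ce_\cP^2+Cp\lambda^2 .
\]
The selected candidate therefore has squared error at most $C(\min_\cP e_\cP^2+p\lambda^2)\le Cpa\lambda^2$.
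\end{proof}

\end{document}
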